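# NONLINEAR LEAST SQUARES — A LEVENBERG ALGORITHM WHOSE FITTED VALUES CONVERGE ON TAME MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

In exponential, rational and tensor fitting a best fit need not exist. The parameters may then go to infinity or approach a pole, and the usual convergence theorems for the Levenberg algorithm do not apply. This paper treats such runs for $C^2$ models definable in an o-minimal structure. A scaling matrix and one extra acceptance test are supplied for Osborne's form of the algorithm. With these, from any starting point, every limit of the fitted values is a stationary point of the distance from the data on a stratum of the closure of the model, and the fitted values converge for almost all data. They converge for all data, along a path of finite length, if a weight in the scaling decays fast enough. For polynomially bounded models, which include the polynomial and rational ones, a fixed logarithmic weight suffices, and approximate stationarity is reached in polynomially many iterations. No bound on the parameters or the derivatives is assumed. The main tool is a Łojasiewicz inequality which needs no compactness. For the unmodified algorithm on $\mathbb R^p$ we show that one limit of the fitted values is stationary, but that they need not converge.

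## 1. Introduction

We are concerned with fitting a model $m$, an $n$ vector of $C^2$ functions on an open set $\Omega\subset\mathbb R^p$, to data $y$ by minimising

$$F(x)=\|f(x)\|^2,\qquad f(x)=m(x)-y. \tag{1.1}$$

The method of Levenberg [16] and Marquardt [17] corrects the current point by the vector $h$ which minimises $\|r\|$, where

$$r=\begin{bmatrix}f\\0\end{bmatrix}+\begin{bmatrix}A\\ \gamma B\end{bmatrix}h, \tag{1.2}$$

$A=\nabla f$, $B$ has full column rank, and $\gamma>0$. Osborne [20] proposed adjusting $\gamma$ by fixed factors until

$$F(x)-F(x+h)\ge 2\sigma\Pi,\qquad \Pi=\|f\|^2-\|r\|^2, \tag{1.3}$$

for a given $0<\sigma<1$. He showed that limit points are stationary if $\gamma$ stays bounded, and that $\gamma$ can be unbounded only if $\nabla^2F$ is. He noted that this leaves a gap in the global result, and that in rational fitting $\nabla^2F$ may be unbounded even on bounded sets.

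*Remark (i)*

With $g=A^Tf=\frac12\nabla F^T$, the normal equations give

$$\Pi=-g^Th=\|Ah\|^2+\gamma^2\|Bh\|^2=g^T(A^TA+\gamma^2B^TB)^{-1}g. \tag{1.4}$$

*Remark (ii)*

The excluded runs cannot be avoided. If $y_j=t_je^{-t_j}$ at four or more points, the model $c_1e^{\beta_1t}+c_2e^{\beta_2t}$ comes arbitrarily close to the data but never fits them, and the amplitudes diverge as $F\to0$. In low rank tensor approximation a best fit can fail to exist for a set of data of positive measure [8]. The drift of parameters to infinity is also familiar in practice [23]. What may still converge is the vector of *fitted values* $z_i=m(x_i)$.

Later analyses of the Levenberg algorithm, such as [19] and [3], impose uniform conditions on the derivatives. Arguments based on the Łojasiewicz inequality [1], [2], [12], [14] give convergence of the whole sequence, but only for bounded runs or runs with a finite limit point. Schneider and Uschmajew [22] apply the inequality directly to the fitted values, which requires tangent cones and retractions for the closed model set. For continuous gradient flows something is known about unbounded trajectories. The value tends to an asymptotic critical value (see [13]), and for semialgebraic functions the direction of escape has a limit [11]. We know of no convergence theorem for the fitted values of an iterative method which covers general parametrised models and dispenses with boundedness.

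Such a theorem is given here. We call a model *tame* if it is definable in an o-minimal structure. This includes polynomial and rational models and both the test models of [20], which are built from exponentials and Gaussians.

Section 2 extends the notion of stationarity to the closure of a tame model and proves the inequality on which the rest depends (Theorem 2.1). Section 3 shows that Osborne's algorithm on $\mathbb R^p$, with uniformly nonsingular $B$, always has a stationary limit of fitted values in this sense (Theorem 3.1). It then gives a choice of $B$ and an extra test under which the whole sequence of fitted values converges. This holds for almost all data with any weight in $B$, and for all data with a suitable weight (Theorem 3.2). For polynomially bounded models a polynomial bound on the number of iterations follows (Theorem 3.3). Section 4 contains notes on implementation and examples.

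The limit is a first order stationary point and need not be a minimum. The exponents in the bounds are not computed, and no numerical experiments are reported.

## 2. Stationary points of the closed model

To measure how far a point is from the edge of $\Omega$, fix a $C^2$ map $\Phi:\Omega\to\mathbb R^q$ whose first $p$ components are those of $x$, and for which the sets $\{\|\Phi\|\le\rho\}$ are compact. Put

$$R(x)=1+\|\Phi(x)\|,\qquad C(x)=\nabla\Phi(x)/R(x),$$

so that $C^TC\ge I/R^2$. If $\Omega=\mathbb R^p$ we take $\Phi(x)=x$. For a rational model with denominator $Q$ we may append the numbers $1/Q(t_j)$.

Tameness will mean that $m$ and $\Phi$ are definable in one o-minimal structure on the real field. The following facts are used; see [10] for an account.

(a) A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone, and in a definable family the number of pieces is bounded. Hence a bounded definable curve has finite length. A definable set splits into finitely many $C^1$ cells on which given definable maps are $C^1$. Points can be chosen definably from a definable family of nonempty sets.

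(b) The structure is *polynomially bounded* if each definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$. In that case, to each definable $u(k,t)$ there corresponds a finite set of exponents with the following property [18]. For each $k$, either $u=0$ for small $t>0$, or $u\sim ct^a$ as $t\to0^+$ with $c\ne0$ and $a$ in the set. In the second case $t\,\partial_tu/u\to a$.

(c) In the structure $\mathbb R_{\mathrm{an},\exp}$ each definable function of one variable is eventually bounded by an iterate of the exponential [9].

Polynomial and rational models are polynomially bounded. So are sums of terms $c\,\xi^{t_j}$ and $c\,\xi^{t_j}\zeta^{t_j^2}$ with $\xi>0$ and $0<\zeta<1$, that is, exponentials and Gaussians in multiplicative variables [18]. In their usual variables these last models are definable in $\mathbb R_{\mathrm{an},\exp}$.

For $0<\mu\le1$ let $d(x,\mu)$ minimise $\|f+Ad\|^2+\mu^2\|Cd\|^2$, and define

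$$\chi(x,\mu)^2=\|Ad\|^2+\mu^2\|Cd\|^2=g^T(A^TA+\mu^2C^TC)^{-1}g. \tag{2.1}$$

Write $\chi(x)=\chi(x,1)$. Then $\chi(x)\le\chi(x,\mu)\le\|f\|$ and $\chi(x)\le R\|g\|$. For $v\in\mathbb R^n$ put

$$\nu(x,v)=\max\{v^TAd:\ \|Cd\|\le1\}.$$

If $\Omega=\mathbb R^p$ this is $(1+\|x\|)\|A^Tv\|$, the weighting introduced by Cerami [5].

Let $\mathcal N$ be the set of pairs $(z,v)$ for which there are $x_k\in\Omega$ and $v_k\in\mathbb R^n$ with

$$m(x_k)\to z,\qquad v_k\to v,\qquad \nu(x_k,v_k)\to0. \tag{2.2}$$

This set is closed, and it is definable if the model is tame. We call $z$ a *stationary fit* if $(z,z-y)\in\mathcal N$, and we then call $\|z-y\|^2$ a *stationary value*. If the $x_k$ have a limit point in $\Omega$, that point is an ordinary stationary point of $F$.

LEMMA 2.1. For all $x$ and $v$ we have $\chi(x)\le\|f-v\|+\nu(x,v)$. For $v=f+Ad(x,\mu)$ we have

$$\|f-v\|\le\chi(x,\mu),\qquad \nu(x,v)\le\mu\,\chi(x,\mu). \tag{2.3}$$

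Consequently $z$ is a stationary fit if and only if $m(x_k)\to z$ and $\chi(x_k)\to0$ for some sequence $\{x_k\}$.

PROOF. With $d=d(x,1)$,

$$\chi^2=-(f-v)^TAd-v^TAd\le\|f-v\|\,\|Ad\|+\nu\,\|Cd\|,$$

and both $\|Ad\|$ and $\|Cd\|$ are at most $\chi$. With $d=d(x,\mu)$ and $v=f+Ad$, the normal equations read $A^Tv=-\mu^2C^TCd$. Hence $\nu\le\mu^2\|Cd\|$, and (2.3) follows from (2.1). The last statement follows from the first two. ∎

For the rest of this section the model is tame. The next proof adapts the device, used for asymptotic critical values in [15] and [6], of choosing all the approximating points on one large sphere.

LEMMA 2.2. If $s\mapsto(z(s),v(s))$ is a definable $C^1$ curve in $\mathcal N$, then $v^Tz'=0$.

PROOF. Suppose not. After reversing the curve if necessary, $v^Tz'\ge c>0$ on a compact interval $I$.

Consider those $s\in I$ for which some $x\in\Omega$ has $m(x)=z(s)$ and $A^Tv(s)=0$. If they filled an interval, we could choose $x(s)$ to be $C^1$ on a subinterval, and there $v^Tz'=v^TAx'=0$. So they are finite in number. For every other $s$, the sequence in (2.2) has $R(x_k)\to\infty$.

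For $0<\eta<1$ and $\rho\ge1$, let $S(\eta,\rho)$ be the set of $s\in I$ for which there are $x$ and $w$ with

$$R(x)=\rho,\qquad \|m(x)-z(s)\|+\|w-v(s)\|+\nu(x,w)<\eta.$$

Choose $x$ and $w$ definably in $(s,\eta,\rho)$. For fixed $\eta$ and all but finitely many $s$, the set of $\rho$ with $s\in S(\eta,\rho)$ is definable and unbounded, so it contains all large $\rho$. Thus the measure of $S(\eta,\rho)$ tends to that of $I$ as $\rho\to\infty$.

By (a) there is therefore a length $l>0$, independent of $\eta$, with the following property. For some $\rho$, the set $S(\eta,\rho)$ contains a closed interval $J$ of length $l$ on which $x$ is $C^1$, $w$ is continuous, and the components of $\Phi(x)$ and of $\tilde z=m(x)$ are monotone.

Each component of $\Phi(x)$ varies by at most $2\rho$ on $J$. Hence

$$\Big|\int_Jw^T\tilde z'\,ds\Big|\le\eta\int_J\|Cx'\|\,ds\le2q\eta.$$

The variation of $\tilde z$ on $J$ is bounded independently of $\eta$, so replacing $w$ by $v$ changes this integral by $O(\eta)$. Replacing $\tilde z$ by $z$ then changes it by $O(\eta)$, as an integration by parts shows. We obtain $cl\le O(\eta)$, which is false for small $\eta$. ∎

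COROLLARY 2.1.

(i) The closure of $m(\Omega)$ is a finite disjoint union of $C^1$ manifolds, or *strata*, independent of $y$, such that the residual $z-y$ at any stationary fit $z$ is normal to the stratum containing $z$.

(ii) For each $y$ there are finitely many stationary values.

(iii) For $y$ outside a definable set of dimension less than $n$, distinct stationary fits have distinct values.

PROOF. (i) Split the closure into cells. In a cell $S$, let $S'$ be the set of $z$ for which some $(z,v)\in\mathcal N$ has $v$ not normal to $S$. If $S'$ had interior in $S$, we could choose such a $v(z)$ to be $C^1$ on an open piece, and a curve in that piece would contradict Lemma 2.2. So the closure of $S'$ has lower dimension than $S$. Take its complement in $S$ as a stratum, and repeat the argument on what is left.

(ii) Otherwise there is a definable $C^1$ curve of stationary fits with $\|z(s)-y\|^2=s$. By Lemma 2.2 the left side has derivative zero.

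(iii) Otherwise there are definable $C^1$ stationary fits $z_1(y)\ne z_2(y)$ with equal values on an open set of $y$. By Lemma 2.2, applied along lines, the gradient of $\|y-z_j(y)\|^2$ is $2(y-z_j(y))$. Hence $z_1=z_2$, a contradiction. ∎

Part (i) is an analogue at infinity of the projection formula of [4]. Now fix $y$, let $\Sigma$ consist of the stationary values together with $0$, and put $t(x)=\operatorname{dist}(F(x),\Sigma)$.

THEOREM 2.1.

(i) There are positive definable functions $\varphi$ and $\kappa$ on an interval $(0,t_0)$, with $\varphi$ continuous and strictly increasing, $\varphi(0^+)=0$ and $\int_0dt/\varphi<\infty$, such that for every $x\in\Omega$ with $t=t(x)\in(0,t_0)$, and every $v$,

$$\|f(x)-v\|\ge\varphi(t)\qquad\text{or}\qquad\nu(x,v)\ge\kappa(t). \tag{2.4}$$

(ii) Let the structure be polynomially bounded, and let $F_0>0$. There are $\theta,\kappa_0\in(0,1)$ such that for every $x\in\Omega$ with $F(x)\le F_0$, and every $v$,

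$$\|f(x)-v\|\ge\kappa_0\,t(x)^\theta\qquad\text{or}\qquad\nu(x,v)\ge\kappa_0\,t(x). \tag{2.5}$$

PROOF. As $\Sigma$ is finite, for small $t$ it is enough to treat the levels $F=c+t$ and $F=c-t$ for one $c\in\Sigma$. The two cases are alike and we take the first. We may suppose that the level is nonempty for all small $t>0$.

(i) Let

$$a(t)=\min\{\|z-y-v\|:\ (z,v)\in\mathcal N,\ \|z-y\|^2=c+t\}.$$

The minimum exists because $\mathcal N$ is closed and contains $(m(x),0)$ for every $x$. It is positive for small $t$, since $c+t$ is not a stationary value. Following the method of [14], choose a definable curve of minimisers $(z(t),v(t))$. By Lemma 2.2,

$$1=2(z-y)^Tz'=2(z-y-v)^Tz'\le2a(t)\|z'\|.$$

The curve $z$ is bounded and so has finite length. Hence $1/a$ is integrable at $0$, and $\varphi=\min(a/2,\sqrt t)$ has the stated properties near $0$.

Let $\kappa(t)$ be the smaller of $1$ and

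$$\inf\{\nu(x,v):\ F(x)=c+t,\ \|f(x)-v\|\le\varphi(t)\}.$$

If this infimum were zero, a limit would give a point of $\mathcal N$ with $\|z-y\|^2=c+t$ and $\|z-y-v\|\le a(t)/2$. So $\kappa(t)>0$, and (2.4) holds.

(ii) For $k>0$ let

$$a_k(t)=\inf\{\|f(x)-v\|:\ F(x)=c+t,\ \nu(x,v)\le kt\}.$$

Choose an admissible pair $(x,v)$, definably in $(k,t)$, with $\|f-v\|\le a_k(t)+t$. Apply (b) to the components of $\Phi(x(k,t))$. There is an $M\ge1$, *independent of $k$*, such that for each $k$ and all sufficiently small $t$

$$\|C\,\partial_tx\|\le M/t.$$

Differentiating $F(x)=c+t$, and writing $z=m(x)$, we find

$$1=2(f-v)^T\partial_tz+2v^TA\,\partial_tx\le2\|f-v\|\,\|\partial_tz\|+2kM.$$

Now fix $k=1/(4M)$, so that $\|f-v\|\ge1/(4\|\partial_tz\|)$. Since $z$ is bounded, (b) gives $\|\partial_tz\|=O(t^{b-1})$ for some $b\in(0,1)$. Thus $a_k(t)\ge t^\theta$ for small $t$, where $\theta$ is any fixed number in $(1-b,1)$. This proves (2.5) when $t(x)$ is less than some $t_1>0$.

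The vectors $z$ with $\|z-y\|^2\le F_0$ and $\operatorname{dist}(\|z-y\|^2,\Sigma)\ge t_1$ form a compact set containing no stationary fit. By Lemma 2.1, $\|f-v\|+\nu(x,v)$ is bounded away from zero when $m(x)$ lies in this set. Reducing $\kappa_0$ completes the proof. ∎

*Remark (i)*

The choice $v=f$ in (2.5) gives, on $\mathbb R^p$, the inequality $(1+\|x\|)\|\nabla F\|\ge2\kappa_0t(x)$, which is of the kind proved by D'Acunto and Grandjean [7]. By (2.3) with $\mu=1$ we also have, for some $\kappa_1>0$,

$$\chi(x)\ge\kappa_1t(x)\qquad(F(x)\le F_0). \tag{2.6}$$

The exponent $1$ cannot be lowered, as $f=1/(1+x^2)$ shows. This is why the classical argument for finite length breaks down at infinity.

*Remark (ii)*

The gain in (2.5) is that the first alternative has an exponent less than $1$, although $x$ is unrestricted. By (2.3), a Levenberg step with small $\mu$ makes the second alternative harder to satisfy. On the other hand $\mu$ must not be small far from stationarity, or the parameters could escape before the fit has improved. This suggests tying $\mu$ to $\chi(x)$.

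## 3. The algorithm

Two algorithms are considered. Both use Osborne's iteration.

*Iteration*

(i) Set $x_1\in\Omega$, an initial value $\gamma=\gamma_1>0$, and constants $\sigma\in(0,1)$, EXPND $>1$, DECR $\in(0,1)$. Set $i=1$.

(ii) Compute $f$, $A$ and $B$ at $x_i$. Stop if $A^Tf=0$.

(iii) Solve (1.2). If $x_i+h\notin\Omega$ or the step is not accepted, multiply $\gamma$ by EXPND and repeat (iii).

(iv) Set $x_{i+1}=x_i+h$. If the first trial was accepted, multiply $\gamma$ by DECR. Increase $i$ and return to (ii).

*Algorithm 1* is that of [20], without its termination tests. Here $B$ is any square matrix with $\|B\|\le1$ and $\|B^{-1}\|\le\alpha$, and a step is accepted if it satisfies (1.3). We say that the algorithm has a *floor* if, in step (ii), $\gamma$ is raised when necessary to $\gamma_0/R(x_i)$, where $0<\gamma_0\le1$ is fixed.

*Algorithm 2* uses a nondecreasing *weight* $\omega:(0,\infty)\to(0,1]$. At the current point put

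$$\mu=\omega(\chi(x)),\qquad\varepsilon=\chi(x,\mu),\qquad B=\begin{bmatrix}A\\ \mu C\end{bmatrix}. \tag{3.1}$$

A step is accepted if it satisfies both (1.3) and

$$F(x)-F(x+h)\ge\sigma\varepsilon D,\qquad D^2=\|f(x+h)-f(x)\|^2+\frac{\mu^2\|\Phi(x+h)-\Phi(x)\|^2}{R(x)^2}. \tag{3.2}$$

This test is modelled on the descent condition of [1], with the step measured mainly by its effect on the fitted values. Our standard weight is

$$\omega(s)=\big(\log(3+1/s)\big)^{-2}. \tag{3.3}$$

A run which stops has reached a stationary point, so we consider infinite runs. Write $F_i=F(x_i)$, and similarly for other quantities. The $F_i$ decrease strictly to a limit $F_\infty$, the $z_i$ are bounded, and $\sum\Pi_i<\infty$. Put

$$\delta_i=F_i-F_\infty,\qquad\Delta_i=F_i-F_{i+1},\qquad\ell_i=\|\Phi(x_{i+1})-\Phi(x_i)\|/R_i.$$

Then

$$R_{i+1}\le R_i(1+\ell_i), \tag{3.4}$$

and for Algorithm 2 the test (3.2) gives

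$$\|z_{i+1}-z_i\|\le\frac{\Delta_i}{\sigma\varepsilon_i},\qquad\ell_i\le\frac{\Delta_i}{\sigma\varepsilon_i\mu_i}. \tag{3.5}$$

For $\rho\ge1$ choose $L=L(\rho)\ge\rho$ as follows. The closed $1/L$ neighbourhood of $\{R\le\rho\}$ is to lie in $\Omega$, and on it $L$ is to bound $\|f\|$ and the first and second derivatives of $f$, $F$ and $\Phi$. Such an $L$ exists by compactness. It can be chosen definably if the model is tame, and so it is bounded by a power of $2\rho$ in the polynomially bounded case.

LEMMA 3.1. Given $\rho\ge1$ and $\eta>0$, put $\beta=\alpha$ for Algorithm 1 and $\beta=2L/\omega(\eta)$ for Algorithm 2. At a point with $R\le\rho$ and $\chi\ge\eta$, every trial with $\gamma\ge\bar\gamma=\beta L^2/(1-\sigma)$ is accepted. If a succession of iterates all have $R\le\rho$ and $\chi\ge\eta$, then at each of them

$$\Delta_i\ge\frac{2\sigma\eta^2}{L^2(L^2+\beta^2\Gamma^2)}, \tag{3.6}$$

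where $\Gamma$ is the larger of EXPND $\cdot\,\bar\gamma$ and the value of $\gamma$ on entry to the first of these iterations.

PROOF. In both algorithms the singular values of $B$ lie in $[1/\beta,\beta]$. By (1.4),

$$\|h\|^2\le\beta^2\Pi/\gamma^2\le\beta^2L^2/\gamma^2.$$

For $\gamma\ge\bar\gamma$ it follows that $\|h\|\le1/L$ and $L^2\|h\|^2\le(1-\sigma)\Pi$. Taylor's theorem gives

$$F(x)-F(x+h)\ge2\Pi-\tfrac12L\|h\|^2,$$

and (1.3) follows.

In Algorithm 2 we have $A^TA\le B^TB$, so that $\Pi\ge\varepsilon^2/(1+\gamma^2)$. Also $\Pi\ge\gamma^2\|Bh\|^2$. Multiplying these and using $\gamma\ge1$ gives $\varepsilon\|Bh\|\le\sqrt2\,\Pi$. Since $D\le\|Bh\|+L\|h\|^2$ and $\varepsilon\le L$,

$$F(x)-F(x+h)-\sigma\varepsilon D\ge2(1-\sigma)\Pi-2L^2\|h\|^2\ge0.$$

Thus the trial is accepted. In particular step (iii) always terminates.

Along the given iterates $\gamma$ therefore never exceeds $\Gamma$. By (1.4), $\Pi\ge\|g\|^2/(L^2+\beta^2\Gamma^2)$. As $\|g\|\ge\chi/R\ge\eta/L$, (3.6) follows from (1.3). ∎

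We first see what can be said of the original algorithm when nothing is assumed about $\gamma$.

THEOREM 3.1. Let $\Omega=\mathbb R^p$ and let $m$ be any $C^2$ model. Then every run of Algorithm 1, with or without a floor, has $\liminf\chi_i=0$, so that at least one limit point of $\{z_i\}$ is a stationary fit. If the model is tame, $F_\infty$ belongs to a finite set which depends only on $m$ and $y$.

PROOF. Here $C=I/R$, and

$$A^TA+\gamma^2B^TB\le\max(1,\gamma^2R^2)\,(A^TA+C^TC).$$

So (1.4) gives

$$\Pi\ge\frac{\chi^2}{\max(1,\gamma^2R^2)},\qquad\Pi\ge\frac{\gamma^2\|h\|^2}{\alpha^2}.$$

If $\gamma R\ge\gamma_0$, where $\gamma_0\le1$, the product of these inequalities yields $\Pi\ge\gamma_0\chi\|h\|/(\alpha R)$. Therefore

$$\ell_i\le\frac{\alpha\,\Delta_i}{2\sigma\gamma_0\chi_i}. \tag{3.7}$$

Suppose that $\chi_i\ge\eta>0$ for all large $i$. Since $\Pi_i\to0$, the accepted values of $\gamma$ eventually satisfy $\gamma R\ge1$. Then (3.7) holds with $\gamma_0=1$ and shows that $\sum\ell_i<\infty$. By (3.4) the $R_i$ are bounded, and (3.6) contradicts $\Delta_i\to0$. The remaining statements follow from Lemma 2.1 and Corollary 2.1. ∎

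Example 3 below shows that $\{z_i\}$ need not converge under Algorithm 1, even for a polynomial model. Our main result is that Algorithm 2 removes this defect.

THEOREM 3.2. Let the model be tame, and consider Algorithm 2 from any starting point in $\Omega$.

(i) For any weight and any $y$, $\liminf\chi_i=0$ and every limit point of $\{z_i\}$ is a stationary fit. For $y$ outside the null set of Corollary 2.1 (iii), $\{z_i\}$ converges.

(ii) For every $y$ there is a positive function $\omega_0$ such that, if $\omega(s)\le\omega_0(s)$ for small $s$, then

$$\sum_i\|z_{i+1}-z_i\|<\infty \tag{3.8}$$

and $\{z_i\}$ converges to a stationary fit. There is a single weight which has this property for all models definable in $\mathbb R_{\mathrm{an},\exp}$ and all $y$.

(iii) If the structure is polynomially bounded and the weight is (3.3), then for every $y$ (3.8) holds and $\{z_i\}$ converges to a stationary fit. Moreover, either $\{x_i\}$ converges to a stationary point of $F$ in $\Omega$, or $R_i\to\infty$.

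PROOF. (i) Suppose that $\chi_i\ge\eta>0$ for all large $i$. Then $\varepsilon_i\mu_i\ge\eta\,\omega(\eta)$, and $\sum\ell_i<\infty$ by (3.5). So the $R_i$ are bounded, and (3.6) contradicts $\Delta_i\to0$. Hence $\liminf\chi_i=0$.

Let $z^*$ be a limit point which is not stationary. By Lemma 2.1 there are $b,\eta>0$ such that $\chi(x)\ge\eta$ whenever $\|m(x)-z^*\|<2b$. Take $j$ with $\|z_j-z^*\|<b$ and $\delta_j<\sigma\eta b$. By (3.5) and induction, the later fitted values travel a total distance less than $b$. Thus $\chi_i\ge\eta$ for all $i\ge j$, which has just been excluded.

All limit points are therefore stationary fits with the value $F_\infty$. Outside the null set there is only one such fit.

(ii) By (i), $F_\infty\in\Sigma$, so that $t(x_i)=\delta_i$ for large $i$. Take $\omega_0=\kappa\circ\varphi^{-1}$, with $\varphi$ and $\kappa$ from Theorem 2.1.

Suppose that $\varepsilon_i<\varphi(\delta_i)$ for some large $i$. Then $\chi_i\le\varepsilon_i<1$, and the vector $v$ of (2.3) satisfies

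$$\|f-v\|<\varphi(\delta_i),\qquad\nu(x_i,v)\le\varepsilon_i\,\omega(\chi_i)<\omega(\varphi(\delta_i))\le\kappa(\delta_i).$$

This contradicts (2.4). Hence $\varepsilon_i\ge\varphi(\delta_i)$ for all large $i$, and (3.5) gives

$$\|z_{i+1}-z_i\|\le\frac1\sigma\int_{\delta_{i+1}}^{\delta_i}\frac{dt}{\varphi(t)}. \tag{3.9}$$

Summing proves (3.8).

The function $\omega_0$ is definable. By (c), in $\mathbb R_{\mathrm{an},\exp}$ it is therefore enough to take $1/\omega(s)=\exp_{\lceil1/s\rceil}(1/s)$, where $\exp_k$ is the $k$th iterate of the exponential.

(iii) By (2.3) and (2.5), for large $i$ either $\varepsilon_i\ge\kappa_0\delta_i^\theta$, or else

$$\varepsilon_i<\delta_i^\theta\qquad\text{and}\qquad\varepsilon_i\mu_i\ge\kappa_0\delta_i.$$

In the second case $\mu_i\le\omega(\delta_i^\theta)\le(\theta\log\delta_i)^{-2}$. So in both cases, for large $i$,

$$\varepsilon_i\ge\kappa_0\theta^2\,\delta_i\log^2\delta_i.$$

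The function $t\log^2t$ increases near $0$ and has an integrable reciprocal there. Thus (3.9) holds with a multiple of this function in place of $\varphi$, and (3.8) follows.

If $R_i$ does not tend to infinity, $\{x_i\}$ has a limit point $x^*\in\Omega$, and $F(x^*)=F_\infty$. Near $x^*$, $\chi$ is bounded below by a multiple of $\|\nabla F\|$. The ordinary Łojasiewicz inequality [14] bounds $\|\nabla F\|$ below by a multiple of $|F-F_\infty|^{\theta'}$ with $\theta'<1$. Fix $\theta''\in(\theta',1)$. For late iterates near $x^*$ we then have

$$\varepsilon_i\mu_i\ge\chi_i\,\omega(\chi_i)\ge\delta_i^{\theta''},$$

and (3.5) bounds $\|x_{i+1}-x_i\|$ by a multiple of $\delta_i^{1-\theta''}-\delta_{i+1}^{1-\theta''}$. Starting from a late iterate close enough to $x^*$, the sequence therefore stays near $x^*$ and has finite length. So $x_i\to x^*$, and $\chi(x^*)=0$ by (i). ∎

The same inequality limits how quickly the parameters can escape, and this takes the place of a Lipschitz constant in counting iterations.

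THEOREM 3.3. Let the model be tame and the structure polynomially bounded. Consider either Algorithm 2 with the weight (3.3), or Algorithm 1 on $\mathbb R^p$ with a floor. For each $y$ and $F_0$ there is an $N$, depending also on the model and the constants of the algorithm, with the following property. If $F(x_1)\le F_0$ and $0<\eta\le\frac12$, then $\chi_i<\eta$ for some

$$i\le\Big(\frac{1+\gamma_1+R(x_1)}{\eta}\Big)^N. \tag{3.10}$$

Also $F_i-F_\infty=O(i^{-1/N})$.

PROOF. Put $W(s)=\max(\operatorname{dist}(s,\Sigma),\eta^2)$. We first show that there is a $K\ge1$, independent of $\eta$ and of the run, such that

$$\ell_i\le K\Delta_i/W(F_i)\qquad\text{whenever }\chi_i\ge\eta. \tag{3.11}$$

For Algorithm 1 this follows from (3.7) and (2.6).

For Algorithm 2 we use (3.5). Here $\varepsilon\mu\ge\eta\,\omega(\eta)$, which is at least a constant multiple of $\eta^2$. With $t=t(x_i)$, (2.3) and (2.5) give either $\varepsilon\mu\ge\kappa_0t$ or $\varepsilon\ge\kappa_0t^\theta$. In the second case (2.6) gives $\mu\ge\omega(\kappa_1t)$, which is at least a constant multiple of $t^{1-\theta}$ for $t\le F_0$. In both cases $\varepsilon\mu$ is at least a constant multiple of $t$. This proves (3.11).

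The function $W$ has Lipschitz constant $1$. Hence

$$\log(1+\ell_i)\le K\log\Big(1+\frac{\Delta_i}{W(F_i)}\Big)\le K\int_{F_{i+1}}^{F_i}\frac{ds}{W(s)}.$$

As $\Sigma$ is finite, $\int_0^{F_0}ds/W=O(\log(1/\eta))$. It follows from (3.4) that, for as long as $\chi_i\ge\eta$,

$$R_i\le R(x_1)\,\eta^{-N_1}$$

with $N_1$ a constant. Apply Lemma 3.1 with this value of $\rho$. The numbers $L$, $\beta$ and $\Gamma$ are all bounded by a fixed power of $(1+\gamma_1+R(x_1))/\eta$. So each iteration reduces $F$ by at least the reciprocal of such a power, and (3.10) follows.

Finally, choose $j$ so large that $t(x_i)=\delta_i$ for $i\ge j$, and regard $x_j$ as the starting point. Within $O(\eta^{-N})$ further iterations we meet an iterate with $\chi_i<\eta$, and there $\delta_i<\eta/\kappa_1$ by (2.6). Since $\delta_i$ decreases, the stated rate follows. ∎

*Remark (i)*

With the weight (3.3), the bound obtained for the distance from $z_i$ to its limit is only $O(1/\log i)$. A power weight $\omega(s)=\min(1,s^a)$, with $a>0$, improves this. In the polynomially bounded case (2.5) then gives $\varepsilon_i\ge\kappa_0\delta_i^\theta$ or $\varepsilon_i^{1+a}\ge\kappa_0\delta_i$. So (3.8) holds for every $a$, and the distance to the limit is bounded by a positive power of $\delta_i$. If $a\le1-\theta$, the proof of Theorem 3.3 is unchanged, and the fitted values converge at a polynomial rate. The admissible range of $a$ depends on the problem.

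*Remark (ii)*

The universal weight in Theorem 3.2 (ii) is of theoretical interest only. For exponentials and Gaussians one can use (3.3), either in the usual variables for almost all data, or in multiplicative variables for all data.

## 4. Implementation notes

We now comment on the use of Algorithm 2, and then give four examples.

*Note (i)*

The step determined by (1.2) and (3.1) is

$$h=\frac{1}{1+\gamma^2}\;d\Big(x,\frac{\mu\gamma}{\sqrt{1+\gamma^2}}\Big).$$

Thus $\chi$, $\varepsilon$ and each trial step are obtained from ordinary Levenberg subproblems with the same $A$ and $C$. One orthogonal factorisation of $A$ serves for all of them, by the device of Golub described in [20]. The test (3.2) needs no extra evaluation of $f$.

*Note (ii)*

The quantity $\|f\|-\|r\|$, used for termination in [20], is small whenever $\gamma$ is large. The quantity $\chi(x)$ does not depend on $\gamma$. Under the hypotheses of Theorem 3.1 or 3.2, a test on $\chi$ is eventually satisfied whether or not $\gamma$ is bounded.

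*Note (iii)*

Fast local convergence is retained. Suppose that $x_i\to x^*$, where $f(x^*)=0$ and $A(x^*)$ has full column rank, and that $\sigma<\frac12$ and $\omega(0^+)=0$. Put $s=1/(1+\gamma^2)$. Uniformly in $\gamma$, we have $h=-sA^+f+o(s\|f\|)$, and

$$\varepsilon\sim\|f\|,\qquad D\sim s\|f\|,\qquad\Pi\sim s\|f\|^2,\qquad F(x)-F(x+h)\sim(2s-s^2)\|f\|^2.$$

So every late first trial is accepted. Then $\gamma\to0$, and the convergence is superlinear.

The first two examples show what stationarity means when no minimiser is approached. Both have $\Omega=\mathbb R^p$ and use the following consequence of (2.2). Let $z$ be a stationary fit, with sequence $\{x_k\}$. If $\|d_k\|=O(1+\|x_k\|)$ and $A(x_k)d_k\to w$, then

$$(z-y)^Tw=0. \tag{4.1}$$

*Example 1. Tensor approximation*

Let $m(U,V,W)=\sum_{j=1}^ku_j\otimes v_j\otimes w_j$, where the vectors are the columns of the three matrices. This model is polynomial. By Theorem 3.2 (iii), for every data tensor and every starting point the approximating tensors converge, even when the factors diverge.

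For any square matrix $X$, the variation $\delta U=XU$ is allowed in (4.1), and it gives $w=(X\otimes I\otimes I)z$. The same holds for $V$ and $W$. So the limiting residual is normal to the orbit of $z$ under changes of basis in the three factors. For $k=2$ the closure of the model consists of finitely many such orbits [8], including those of rank three.

*Example 2. Coalescing exponentials*

Let $m_j=\sum_{l=1}^kc_le^{\beta_lt_j}$, with $n\ge k$ distinct times. Suppose that the exponents have finite limits along the sequence in (2.2), and group together the terms with a common limit $\beta$. Expand each group in divided differences of $e^{\beta t}$ with respect to $\beta$. The limiting basis functions are independent on the sample points, so each group converges to a function $P_\beta(t)e^{\beta t}$ with $P_\beta$ a polynomial.

Within one group, the variation $\delta c_l=\beta_l^ic_l$ differentiates this function $i$ times, and the variation $\delta\beta_l=1$ multiplies it by $t$. By (4.1), whenever $P_\beta\ne0$ the residual is orthogonal to

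$$t^ie^{\beta t},\qquad0\le i\le\deg P_\beta+1.$$

These are exactly the normal equations of the confluent model, in which $\beta$ and the coefficients of $P_\beta$ are free.

The remaining examples concern the original algorithm.

*Example 3. The fitted values need not converge under Algorithm 1*

Take $B=I$ and $\sigma\le\frac12$, choose $a$ with DECR $<a<1$, and let

$$f(u,w)=\big(u,\ 1-\tfrac12au^2,\ c(w)\big),\qquad c(w)=\tfrac12(3w-w^3).$$

The two variables are uncoupled in (1.2). Prescribe $\gamma^2=\lambda_i=\gamma_1^2\,\mathrm{DECR}^{2(i-1)}$, with $u_1>0$ small and $\gamma_1/u_1$ small.

For the first variable, $u_{i+1}/u_i=a+O(u_i^2+\lambda_i)$. Hence $u_i\to0$ and $\lambda_i/u_i^2\le\lambda_1/u_1^2$. Up to a small relative error, this variable contributes $(1-a)(1-a^2)u_i^2$ to the decrease in $F$, and $(1-a)^2u_i^2$ to $\Pi$.

For the second variable, let $I_i=(-1)^{i-1}[1-\lambda_i,1]$. As $|w|$ goes from $1$ to $1-\lambda_i$, the step $-cc'/(c'^2+\lambda_i)$ is directed towards the origin, and its length goes continuously from $0$ to $3+O(\lambda_i)$. So the image of $I_i$ covers $I_{i+1}$. By compactness there is a $w_1$ with $w_i\in I_i$ for all $i$. Along this sequence $w$ contributes only $O(\lambda_i)$ to $\Pi$ and to the change in $F$.

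The ratio of the decrease in $F$ to $2\Pi$ is therefore close to $(1+a)/2>\sigma$. Every first trial is accepted, and the prescribed values of $\gamma$ are those which the algorithm generates. Yet $c(w_i)$ has the two limit points $\pm1$.

*Example 4. The bound on $B^{-1}$ is needed in Theorem 3.1*

Marquardt's scaling $B^TB=\operatorname{diag}(A^TA)$ does not in general satisfy this bound. The following failure is of the kind found by Powell [21] for Newton's method with a line search.

Let $f(u,w)=(u,\ 1+w^2)$ and $G=(1+w^2)^2$. For $w\ne0$ the step is $h=-sA^{-1}f$ with $s=1/(1+\gamma^2)$. Thus $\Pi=sF\ge s$ and $u_{i+1}=(1-s_i)u_i$. If $0<u_1^2\le\sigma/2$, then (1.3) gives

$$G_i-G_{i+1}\ge2\sigma s_i-2s_iu_i^2\ge\sigma s_i.$$

If also $G_1\le1+\sigma/2$, it follows that $\sum s_i\le\frac12$, and so $|u_i|\ge|u_1|/2$ for as long as the iteration is defined. For all these starting points $\partial F/\partial u$ stays away from zero, although the iterates are bounded and $F$ is a polynomial.
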